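# Optimal quantizer structure beyond binary inputs: slowly turning posteriors, and Gaussian channels at low SNR or fine resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input $X$ with $K$ symbols is sent over a channel, and the output $Y$ is quantized to $Z$ with $N$ levels. The goal is to maximize $I(X;Z)$ under an arbitrary constraint on the distribution of $Z$. For $K=2$, Nguyen and Nguyen showed that $N-1$ thresholds on the posterior suffice. We prove that $N-1$ thresholds on a scalar statistic remain exactly optimal, for every finite $K$, in three settings. In the first, the curve of posteriors turns by at most $35^\circ$ in the Fisher metric; binary inputs have angle $0$. For equiprobable outputs, $90^\circ$ suffices and is sharp. In the second, the noise is Gaussian, the SNR is arbitrary, and all output probabilities lie below a constant depending on the channel and the input law. In the third, the noise is Gaussian, the output distribution is arbitrary, and the constellation has diameter at most $d_0$ noise standard deviations. Here $d_0>0$ is an absolute constant, which we do not compute but show cannot exceed $1$.

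## I. Introduction

Receivers and decoders work with few bits, so one would like quantizers that keep as much information about the channel input as possible. For binary inputs the best quantizer thresholds the posterior, and dynamic programming finds it [2]. Nguyen and Nguyen [1] showed that this survives any constraint on the quantized output: every quantizer can be replaced by a threshold quantizer with the same output distribution and at least as much mutual information.

For larger alphabets, the known structure theorems concern the posterior simplex. Optimal cells are separated by hyperplanes [3], also under output constraints [4]. Prescribed cell probabilities lead to power diagrams [5], [6], and the extreme and the undominated partitions were recently identified as hierarchical power diagrams [7], [8]. However, a scalar output traces a curve in the simplex [9], and a convex cell may meet this curve several times. These results therefore do not give thresholds.

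He, Cai, Song and Mei [10] proved that thresholds are optimal, without output constraints, when all posteriors lie on one line. They also reported that a monotone likelihood ratio is not enough. Their condition fails for every Gaussian channel with three or more input symbols. Koch and Lapidoth [11] proved that one threshold is optimal for the Gaussian channel with one output bit when the input is optimized too. We know of no earlier result giving thresholds for an arbitrary fixed non-binary constellation and a general number of levels.

In this paper we first replace the binary-input hypothesis by a bound on the turning angle of the posteriors (Theorem 2). This includes the reduction to thresholds of [1] and, for mutual information, the collinear case of [10]. We then treat Gaussian noise with any finite constellation and any prior. Every optimal quantizer is a threshold quantizer if the output probabilities are small enough (Theorem 5), or if the constellation is small enough relative to the noise (Theorem 6). Finally, we give counterexamples that limit how far these results can be extended.

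## II. Problem Formulation

The input $X\in\{x_1,\dots,x_K\}$ has a fixed, strictly positive distribution $p_X$. The posterior of $X$ given $Y$ is $v_r$, where $r=r(Y)$ is a real statistic and $r\mapsto v_r$ is one-to-one. For $K=2$ one takes $r=P(X=x_1\mid Y)$, and for Gaussian noise $r=Y$. A possibly randomized quantizer $Q$ maps $Y$ to $Z\in\{1,\dots,N\}$. As in [1], the problem is
$$\max_Q\ \beta I(X;Z)-\Gamma(p_Z),\tag{1}$$
where $\beta>0$ and $\Gamma$ is arbitrary. Hard constraints correspond to $\Gamma=+\infty$.

We call $Q$ *optimal* if it maximizes $I(X;Z)$ among quantizers with the same output distribution $p_Z=(p_1,\dots,p_N)$. Unused outputs are discarded, so all $p_i>0$. If some optimal quantizer is a threshold quantizer for each admissible $p_Z$, then restricting (1) to threshold quantizers loses nothing.

## III. Preliminaries

### A. Notations and definitions

Logarithms are natural. Let $\mu$ be the law of $r$. A quantizer amounts to a decomposition $\mu=\mu_1+\dots+\mu_N$ into *cells* of masses $p_i$. We write $\nu_i=\mu_i/p_i$, and $S_i\subset\mathbb R$ for the support of $\mu_i$. The *centroid* of cell $i$ is $c_i=\int v_r\,d\nu_i$.

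**Definition 1 (Threshold quantizer).** Cells $i\ne k$ *interleave* if $\sup S_i>\inf S_k$ and $\sup S_k>\inf S_i$. A *threshold quantizer* has no interleaving cells.

Its cells are thus consecutive intervals of $r$, in some order. An atom at a threshold may be shared. When $Y$ has a density, the atom can be split deterministically.

**Definition 2 (Turning angle).** An *increment* is a vector $v_{r'}-v_r$ with $r<r'$. For a strictly positive mixture $c$ of posteriors, the Fisher inner product is
$$\langle a,b\rangle_c=\sum_x \frac{a(x)b(x)}{c(x)}.$$
The *turning angle* $\Theta$ is the supremum, over all such $c$, of the angle between two increments.

A *forward vector* is a nonnegative multiple of an average of increments. If $\nu'$ stochastically dominates $\nu$, the quantile coupling shows that $\int v_r\,d\nu'-\int v_r\,d\nu$ is forward. An angle bound of at most $90^\circ$ passes from increments to forward vectors, by bilinearity and the triangle inequality.

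### B. Maximizing mutual information as Kullback–Leibler clustering

As in [1], [12], maximizing $I(X;Z)$ means minimizing the distortion
$$I(X;Y)-I(X;Z)=\sum_i\int D(v_r\|c_i)\,d\mu_i .$$
For every distribution $c$,
$$\int D(v_r\|c)\,d\nu_i=\int D(v_r\|c_i)\,d\nu_i+D(c_i\|c).\tag{2}$$
We also use the Donsker–Varadhan inequality: for every function $\xi$ of the input,
$$D(v\|c)\ge E_v\xi-\log E_c e^{\xi}.\tag{3}$$

An optimal quantizer exists for every $p_Z$. Indeed, the densities $d\mu_i/d\mu$ range over a weak\* compact set, on which the centroids are continuous.

Two cells $i,k$ of an optimal quantizer form an optimal two-level quantizer of the channel conditioned on $Z\in\{i,k\}$. After inputs of probability zero are discarded, this channel has turning angle at most $\Theta$. To see this, approximate any of its mixtures $c$ by $(1-\varepsilon)c+\varepsilon p_X$.

## IV. Optimal Quantizer's Structure

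### A. Binary quantized outputs

**Lemma 1.** *Let $N=2$ and $\Theta\le90^\circ$. Suppose that any two increments make an angle of at most $35^\circ$ at the prior $m=p_X$. Then every optimal quantizer is a threshold quantizer.*

*Proof.* **Step 1: a scalar inequality.** Let $h(z)=(1+z)\log(1+z)-z$. If $\alpha,z\ge-1$ and $\alpha\le1+z$, then
$$h(z)-h(\alpha)\le z^2-\tfrac4{11}\alpha^2.\tag{4}$$
We use the standard bounds $3z^2/(6+2z)\le h(z)\le z^2$, and $h(z)\le z^2/2$ for $z\ge0$. They give (4) at once when $\alpha\le1$. If $\alpha=1+w>1$, then $z\ge w$, and it suffices that
$$\frac{w^2}2+\frac{3\alpha^2}{6+2\alpha}\ge\frac{4\alpha^2}{11}.$$
After multiplication by $22(\alpha+3)$ this reads $1-6w+29w^2+3w^3\ge0$, which is true.

**Step 2: uncrossing.** Put $\Delta(Q)=p_1(c_1-m)$. Then
$$I(X;Z)=J(\Delta):=p_1D(m+\Delta/p_1\|m)+p_2D(m-\Delta/p_2\|m).$$
The attainable vectors $\Delta$ form a convex set containing $0$.

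Let $Q$ be optimal, and let $\bar F_1,\bar F_2,\bar F$ be the survival functions of $\nu_1,\nu_2,\mu$. Define $Q^+$ by the survival functions $\max(\bar F_1,\bar F)$ and $\min(\bar F_2,\bar F)$. Define $Q^-$ by $\min(\bar F_1,\bar F)$ and $\max(\bar F_2,\bar F)$. Both are decompositions of $\mu$ with masses $p_1,p_2$. The vectors $a=\Delta(Q^+)$ and $b=-\Delta(Q^-)$ are forward, and $\Delta(Q)=a-b$. Reversing the order of $r$ if necessary, assume $\|a\|_m\ge\|b\|_m$.

We claim that $J(a-b)\le J(a)$. Assume $b\ne0$ and put $s_0=\|b\|_m/\|a\|_m$. For $\epsilon\in\{1/p_1,-1/p_2\}$ define
$$f(s,t)=D(m+\epsilon(sa-tb)\|m),\qquad s,t\in[0,1].$$
In the open square, $f_{st}=-\epsilon^2\langle a,b\rangle_{m+\epsilon(sa-tb)}\le0$. Hence
$$f(1,1)-f(1,0)\le f(s_0,1)-f(s_0,0)=E_m[h(z)-h(\alpha)],$$
where $\alpha=\epsilon s_0a/m$ and $z=\epsilon(s_0a-b)/m$. Here $1+z-\alpha=(m-\epsilon b)/m\ge0$, so (4) applies.

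The vectors $s_0a$ and $b$ have equal norms at $m$. Therefore
$$E_mz^2\le(2-2\cos35^\circ)E_m\alpha^2\le\tfrac4{11}E_m\alpha^2 .$$
Thus $f(1,1)\le f(1,0)$ for both values of $\epsilon$, and the claim follows.

**Step 3: passing to a threshold.** Let $Q^*$ give cell 1 the top $p_1$ of the mass of $\mu$. That cell has survival function $\min(\bar F/p_1,1)$, the largest possible. So $e=\Delta(Q^*)-a$ is forward.

The derivative of $J$ vanishes at $0$. Its Hessian is $\langle\cdot,\cdot\rangle_{c_1}/p_1+\langle\cdot,\cdot\rangle_{c_2}/p_2$, which is nonnegative on pairs of forward vectors. Hence, for $t<1$, the derivative of $J$ at $ta$ in the direction $a+e-ta$ is nonnegative. The remainder in this first-order expansion is a sum of divergences. Applying Pinsker's inequality to it and letting $t\to1$ gives
$$J(a+e)\ge J(a)+\tfrac12\|e\|_1^2 .$$

Optimality of $Q$ forces $e=0$. An average of nonzero vectors with pairwise nonnegative inner products cannot vanish, so $Q^+=Q^*$. Finally, $\min(\bar F/p_1,1)>\bar F$ wherever $0<\bar F<1$. Hence $\bar F_1=\min(\bar F/p_1,1)$, that is, $Q=Q^*$. ∎

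### B. Multiple quantized outputs

**Theorem 2.** *Let $K$ and $N$ be arbitrary.*

*(a) If $\Theta\le35^\circ$, then for every $p_Z$, every optimal quantizer is a threshold quantizer.*

*(b) If $\Theta\le90^\circ$ and $p_Z$ is uniform, some optimal quantizer is a threshold quantizer.*

*Proof.* For (a), apply Lemma 1 to each pair of cells.

For (b), first let $N=2$ and keep the notation above. The survival functions $\max(\bar F_1,\bar F_2)$ and $\min(\bar F_1,\bar F_2)$ define a quantizer with $\Delta=a+b$. By relabeling, all four vectors $\pm a\pm b$ are attainable, and
$$J(a+b)-J(a-b)=2\iint_{[-1,1]^2}\langle a,b\rangle_{m+2sa+2tb}\,ds\,dt\ge0 .$$
The inequality in Step 3, with $a+b$ in place of $a$, shows that the threshold split is at least as good.

For general $N$, choose among the optimal quantizers one that maximizes $\sum_i(\int\arctan r\,d\mu_i)^2$. If two cells interleaved, splitting their union at its median would preserve optimality and strictly increase this sum. ∎

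### C. Gaussian channels: two lemmas

For the rest of Section IV, $Y=X+W$, where $W$ is standard normal with density $\varphi$ and independent of $X$. The constellation is $0=x_1<\dots<x_K=d$, and $Q$ is an optimal quantizer with $N\ge2$.

Put $s(y)=E[X\mid Y=y]$ and $V(y)=s'(y)=\operatorname{Var}(X\mid Y=y)\in(0,d^2]$. Since $v_y(x)\propto p_X(x)e^{xy-x^2/2}$,
$$\frac{V(y)}{V(t)},\ \frac{v_y(x)}{v_t(x)}\le e^{d|y-t|},\qquad D(v_y\|v_t)\le(y-t)^2e^{d|y-t|}V(t).\tag{5}$$
Unless stated otherwise, the constants $C,\gamma>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on an upper bound for $d$. They may change from line to line.

Define
$$D_i(y)=D(v_y\|c_i),\qquad \Lambda_i(x)=\log\int\frac{d\mu_i}{d\mu}(y)\,e^{xy}\varphi(y)\,dy .$$
For real $x$, the derivatives $\Lambda_i'(x)$ and $\Lambda_i''(x)$ are the mean and variance of $x+W$ given that it is quantized to $i$. We have $\log(v_y(x)/c_i(x))=xy-\Lambda_i(x)$ up to a term free of $x$. Therefore
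$$D_i'(y)=V(y)\,(y-M_i(y)),\qquad M_i(y)=\frac{\operatorname{Cov}(X,\Lambda_i(X)\mid Y=y)}{V(y)} .$$
The number $M_i(y)$ is an average of the difference quotients of $\Lambda_i$ over input pairs $x<x'$, with weights $v_y(x)v_y(x')(x-x')^2/V(y)$. In particular, $\Lambda_i'(0)\le M_i\le\Lambda_i'(d)$.

By (2), $Q$ minimizes $\sum_i\int D_i\,d\mu_i$ for the given masses when the bounded continuous costs $D_i$ are held fixed. Kantorovich duality [13, Thm. 5.10] then provides numbers $\lambda_i$ such that
$$P:=\min_k(D_k-\lambda_k)\quad\text{equals}\quad D_i-\lambda_i\ \text{ on }S_i .$$
The sets $S_i$ cover $\mathbb R$. Let $M(y)=M_i(y)$ for the first $i$ with $y\in S_i$.

**Lemma 3.**

*(a) Each $M_i$ is nondecreasing. If $y\in S_i$, $t\in S_k$ and $y<t$, then $M_i(y)\le M_k(t)$. In particular, $M$ is nondecreasing.*

*(b) $P'(y)=V(y)(y-M(y))$ almost everywhere. For $\mu_k$-almost every $y$ and all $t$,*
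$$D_k(t)-\lambda_k-P(t)\le(M(t)-M(y))(s(t)-s(y)).$$

*(c) For $y\in S_i$, we have $\min(y,0)-1\le M_i(y)\le\max(y,d)+1$.*

*Proof.* The monotonicity of $M_i$ is an instance of Karlin's preservation of convexity by totally positive kernels [14]. Directly, $V^2M_i'$ is the determinant of the matrix $E[(1,X,\Lambda_i(X))^{\mathsf T}(1,X,X^2)\mid Y=y]$. By the Cauchy–Binet formula and the convexity of $\Lambda_i$, this determinant is nonnegative.

Hence $G_i(y)=\int_0^yuV(u)\,du-D_i(y)+\lambda_i$ is a convex function of $s(y)$, with slope $M_i(y)$. Then $G=\max_iG_i$ is also convex in $s$, and $M_i(y)$ is a subgradient of $G$ when $y\in S_i$. Subgradients are monotone, and they are unique outside a countable set. This proves (a) and the formula for $P'$. The rest of (b) follows by adding
$$G_k(t)\ge G(y)+M_k(y)(s(t)-s(y))\quad\text{and}\quad G(y)\ge G(t)+M(t)(s(y)-s(t)).$$

For (c), every cell $k$ with mass in $(y,\infty)$ has $\Lambda_k'(d)\ge M_i(y)$, by (a). Together these cells contain all the mass in $(y,\infty)$, and possibly some mass to its left. Their combined mean given $X=d$ is therefore at most $E[Y\mid X=d,\,Y>y]\le\max(y,d)+1$. The lower bound is symmetric. ∎

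We next record some tail estimates. Let $\mu(y)$ be the density of $Y$, and let $\tau(y)=\min\{\mu(-\infty,y],\,\mu[y,\infty)\}$. The standard Gaussian tail bounds give
$$\mu(y)\asymp(1+|y|)\tau(y),\qquad 1+|y|\asymp\sqrt{\log(e/\tau(y))}.\tag{6}$$
For a cell of mass $p=p_i$, put
$$L=\sqrt{\log(e/p)},\qquad B=\{\tau\ge p/4\}=[y_-,y_+],\qquad \delta(y)=\operatorname{dist}(y,B).$$
On $B$ we have $|y|\lesssim L$ and $\mu(y)\gtrsim pL$. Outside $B$ we have $\mu/\tau\gtrsim L+\delta$, so
$$\tau(y)\le\tfrac p4\,e^{-\gamma(L\delta(y)+\delta(y)^2)}\qquad(y\notin B).\tag{7}$$
If the interval between $u$ and $w$ has mass at most $p$, then $|u-w|\le C/L+\delta(u)+\delta(w)$. In that case (7) gives
$$\min\{p,\tau(u),\tau(w)\}\lesssim p\,e^{-\gamma(L|u-w|+|u-w|^2)}.\tag{8}$$

The next lemma expresses that nothing is gained by moving a whole cell to an interval.

**Lemma 4.** *Let $t\in B$, and let $A\ni t$ be an interval of mass $p=p_i$. Put $\chi(u)=|\mu_i(-\infty,u]-\mu(A\cap(-\infty,u])|/p\le1$. Then*
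$$P(t)+\lambda_i\lesssim\frac1L\Big[(1+|t|)V(t)+\int V\sqrt\chi\,dM\Big].$$

*Proof.* Give $A$ to cell $i$. Move all other cells by the increasing map $T$ that carries $\mu-\mu_i$ to $\mu|_{A^c}$. The masses are unchanged. By optimality, (2) and Lemma 3(b),
$$\int_A(P+\lambda_i)\,d\mu\le\int_AD(v_y\|v_t)\,d\mu+\int|M(Ty)-M(y)|\,|s(Ty)-s(y)|\,d(\mu-\mu_i).$$

Since $t\in B$, (8) gives $\mu(A\cap\{|y-t|>\rho\})\lesssim pe^{-\gamma(L\rho+\rho^2)}$. By (5), the first term on the right is then $\lesssim pV(t)/L^2$. Lemma 3 gives $|P'(y)|\lesssim(1+|y|)V(y)$, so in the same way
$$\int_A|P-P(t)|\,d\mu\lesssim p(1+|t|)V(t)/L .$$

The last term is at most $\iint n(u,w)V(w)\,dw\,dM(u)$, where $n(u,w)$ is the mass carried by $T$ across both $u$ and $w$. The mass carried across $u$ is $p\chi(u)\le\min\{p,\tau(u)\}$. Moreover, the interval between $y$ and $Ty$ has $\mu$-mass at most $p$. Thus (8) gives
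$$n(u,w)\lesssim p\sqrt{\chi(u)}\,e^{-\gamma(L|u-w|+|u-w|^2)} .$$
Integrating over $w$ with (5) bounds the last term by $C(p/L)\int V\sqrt\chi\,dM$. ∎

### D. Gaussian channels with fine outputs

**Theorem 5.** *For every finite constellation and prior there is $p_0>0$ such that every optimal quantizer with $\max_ip_i\le p_0$ is a threshold quantizer. Moreover, there is $N_0$ such that for $N\ge N_0$, every $N$-level quantizer maximizing $I(X;Z)$ without constraints is a threshold quantizer.*

*Proof.* In this proof, constants may depend on the input law.

**Step 1: the cells are small.** The function $V$ decays exponentially as $|y|\to\infty$, so $\int V\,dM\le C$ by Lemma 3(c). Lemma 4 gives $P+\lambda_i\le C/L$ on $B$. The bound $C(1+|y|)V(y)$ on $|P'|$ is integrable, and $B$ exhausts $\mathbb R$ as $p_i\to0$. Hence $\sup_{S_i}D_i\to0$ as $p_0\to0$, uniformly over cells and quantizers. By Pinsker's inequality, the diameter of $s(S_i)$ tends to $0$.

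Suppose that cells $i,k$ interleave, and fix a large $y_0\ge d$. For small $p_0$, the set $S_i\cup S_k$ lies in $[y_0,\infty)$, in $(-\infty,-y_0]$, or in an arbitrarily short subinterval of $[-y_0-1,y_0+1]$. On that compact interval, $v_y$ is strictly positive and has a continuous nonzero derivative. Short subintervals therefore have turning angle below $35^\circ$, and Lemma 1 excludes the third case. By symmetry it remains to exclude the first, for a $y_0$ depending only on the input law.

**Step 2: the tail.** Choose $y_0$ so large that, for $y\ge y_0$:

- $s(y)\ge(x_{K-1}+x_K)/2$;
- $v_y(x_K)\ge1/2$;
- the pair $(x_{K-1},x_K)$ has at least half the weight in the average $M_i(y)$.

Since $v_y'(x)=v_y(x)(x-s(y))$, every coordinate of $v_y$ is monotone on $[y_0,\infty)$. So the turning angle there is at most $90^\circ$.

Let $a_i=\min S_i$. All difference quotients of $\Lambda_i$ between inputs are at least $a_i$, and the one for $(x_{K-1},x_K)$ is the largest. Lemma 3(c) gives $M_i(a_i)\le a_i+1$, so they all lie in $[a_i,a_i+2]$. The same holds for $k$. Interleaving and Lemma 3(a) now give $|a_i-a_k|\le2$.

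Put $a=\min(a_i,a_k)$. The bound on the difference quotients implies
$$\frac{c_i(x)}{c_i(x_K)}\ge\frac{v_{a+4}(x)}{v_{a+4}(x_K)},$$
and likewise for $c_k$. Hence the centroid $m$ of the union of the two cells satisfies $m\ge\frac12e^{-4d}v_a$. Also $m(x_{K-1})\le v_a(x_{K-1})$. Consequently, for $y\ge a$,
$$\frac{v_y'(x_j)^2/m(x_j)}{v_y'(x_{K-1})^2/m(x_{K-1})}\le\begin{cases}C\,v_a(x_j)/v_a(x_{K-1}),&j<K-1,\\ C\,v_a(x_{K-1}),&j=K.\end{cases}$$
Both bounds tend to $0$ as $a\to\infty$. For large $y_0$, all increments on $[a,\infty)$ therefore lie within $17^\circ$ of one fixed direction, in the metric at $m$. Lemma 1 contradicts the interleaving.

**Step 3: no constraints.** The least $N$-level distortion tends to $0$ as $N\to\infty$. Since $s(Y)$ has no atoms, Pinsker's inequality gives a positive lower bound on the distortion of any cell of mass at least $p_0$. So for large $N$ all cells have mass below $p_0$. ∎

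### E. Gaussian channels at low SNR

**Theorem 6.** *There is an absolute constant $d_0>0$ with the following property. For every finite constellation of diameter $d\le d_0$, every prior, every $N$ and every $p_Z$, every optimal quantizer is a threshold quantizer.*

*Proof.* Take $d\le1$, so that all constants are absolute. We shall reduce $d_0$ finitely many times.

Fix a cell $i$, with $p,L,B$ as above, and put $\Pi=P+\lambda_i$. Note that $\nu_i(B)\ge1/2$. Let $H$ be the convex hull of $S_i\cap\{\delta\le1\}$. A point $y\in S_i\setminus H$ has $\delta(y)>1$ and $\operatorname{dist}(y,H)\lesssim L\delta(y)$. So (7) gives
$$\nu_i\{y:\operatorname{dist}(y,H)>\rho\}\lesssim e^{-\gamma(L+\rho)}\qquad(\rho\ge0).\tag{9}$$

**Step 1: $H$ has bounded length.** Let $V^*=\max_HV$, and apply Lemma 4 at $t\in H\cap B$. By (9) and the tail bound for $A$, we have $\chi(u)\lesssim e^{-\gamma\operatorname{dist}(u,H)}$. For small $d$, (5) then gives $V\sqrt\chi\lesssim V^*e^{-\gamma\operatorname{dist}(\cdot,H)}$. By Lemma 3(c), $M$ varies by $\lesssim L+\rho$ within distance $\rho$ of $H$. Therefore
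$$\Pi\le CV^*\quad\text{on }H\cap B.\tag{10}$$

Let $R$ be a large absolute constant, and take $d$ so small that $e^{d(3R+2)}\le2$. Suppose $H$ has length at least $3R+2$. Then $H\cap B$ contains three consecutive intervals of length $R$ on which $V\ge V^*/2$.

Suppose that $t<t'$ in $S_i$ enclose one of these intervals. The inequality $D(v\|c)\ge\|\sqrt v-\sqrt c\|_2^2$ gives
$$\Pi(t)+\Pi(t')\ge1-\sum_x\sqrt{v_t(x)v_{t'}(x)}=1-e^{-\frac12\int_t^{t'}\min(u-t,\,t'-u)V(u)\,du}\ge\frac{R^2V^*}{32},\tag{11}$$
where we used $R^2V^*\le1$. For large $R$, (10) and (11) show that no two points of $S_i\cap B$ enclose the middle interval. By symmetry, we may assume that the third interval lies to the right of $t_0=\max(S_i\cap B)$.

Let $t_1$ be the next point of $S_i$ after $t_0$. Then $\delta_1=t_1-y_+\in(0,1]$, and $g=t_1-t_0$ satisfies $R\le g\lesssim L$. Put $\theta=\delta_1g/2$. We derive incompatible bounds on $\Pi(t_1)$.

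*Upper bound.* Since $\Pi(t_0)\ge0$, Lemma 3 and (10) give
$$CV^*\ge\Pi(y_+)-\Pi(t_0)\ge(s(y_+)-s(t_0))(t_0-M(y_+)).$$
As $s(y_+)-s(t_0)\ge RV^*/2$, we get $t_0-M(y_+)\le C$. Integrating $\Pi'$ from $y_+$ to $t_1$ yields $\Pi(t_1)\le CV^*+4\theta V(t_1)$. On the other hand, (10) and (11) give $\Pi(t_1)\ge(R^2/32-C)V^*$. For large $R$ it follows that $\theta V(t_1)\gtrsim R^2V^*$, and hence
$$\theta\gtrsim R^2,\qquad \Pi(t_1)\le5\theta V(t_1).\tag{12}$$

*Lower bound.* By (3) with $\xi=\theta(X-s(t_1))$,
$$\Pi(t_1)\ge-\log\int\psi\,d\nu_i,\qquad \psi(y)=E[e^\xi\mid Y=y]=\exp\int_y^{y+\theta}(s(u)-s(t_1))\,du .$$
For $y\le t_0$ we have $y+\theta\le t_1-R/2$, so $\psi(y)\le e^{-z}$ with $z=\theta RV(t_1)/4$. For $\rho\ge0$, (5), (7) and $\theta\lesssim L\delta_1$ give
$$\psi(t_1+\rho)-1\le\theta(\theta+\rho)e^{2d(\theta+\rho)}V(t_1),\qquad \nu_i[t_1+\rho,\infty)\le e^{-\gamma(\theta+\rho)} .$$
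Fix this $\gamma$ and put $\eta=\nu_i[t_1,\infty)$. For small $d$ we have $z\le\gamma\theta/2$ and
$$\int\psi\,d\nu_i\le(1-\eta)e^{-z}+\eta+CV(t_1)e^{-\gamma\theta/2}.$$
Since $\theta$ is large, $\eta(e^z-1)\le ze^{-\gamma\theta/2}\le z/2$. Thus $e^z\int\psi\,d\nu_i\le1+z/2+CV(t_1)$, and
$$\Pi(t_1)\ge z/2-CV(t_1)=(\theta R/8-C)V(t_1).$$
For large $R$ this contradicts (12). So the length of $H$ is bounded by an absolute constant.

**Step 2: moments of a cell.** Choose $y_i\in S_i\cap B$. Let $Y_i,Y_i'$ be independent with law $\nu_i$, and put
$$V_i=V(y_i),\qquad w_i=\frac{E|s(Y_i)-s(Y_i')|}{V_i}>0,\qquad \omega_i=\Lambda_i'(d)-\Lambda_i'(0)>0 .$$
By (9) and Step 1, $|Y_i-y_i|$ has an exponential tail with absolute constants.

For $x\in[0,d]$, the law of $x+W$ given cell $i$ has a density with respect to $\nu_i$ proportional to $\varphi(y-x)/\mu(y)$. Its logarithmic derivative is $x-s(y)$, so this density is $\lesssim e^{d|y-y_i|}$. For small $d$, these facts and (5) give
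$$w_i\lesssim1,\qquad \operatorname{Var}(X\mid Z=i)\lesssim V_i,\qquad |\Lambda_i'(x)-y_i|\lesssim1.\tag{13}$$
They also give $\Lambda_i''(x)\lesssim E[(Y_i-Y_i')^2e^{d|Y_i-y_i|+d|Y_i'-y_i|}]$. The part of this expectation on $H\times H$ is $\lesssim w_i$. The rest is $\lesssim e^{-\gamma L}$ by (9), and it vanishes if $S_i\subset H$. Hence
$$\omega_i\lesssim d\,\big(w_i+L^{-1}\mathbf 1\{S_i\not\subset H\}\big).\tag{14}$$

**Step 3: an exchange inequality.** Select mass $p$ from the other cells. Let $Y^*$ be drawn from this mass, independently of $Y_i$. With the centroids held fixed, swapping $y$ in cell $i$ with $y^*$ in cell $k$ costs $\int_y^{y^*}(M_k-M_i)V\,du$. Suppose that this cost is almost surely at most $\omega|s(y^*)-s(y)|$, where $0<\omega\le1/(2d)$. We claim that
$$E|s(Y^*)-s(Y_i)|\lesssim\omega V_i.\tag{15}$$

Swap the labels either on $\{Y^*>Y_i\}$ or on $\{Y^*<Y_i\}$. One of these choices shifts $E[X\mid Z=i]$ by an amount $\zeta\ge\frac12E|s(Y^*)-s(Y_i)|$. If $c'$ is the new centroid, then optimality and (2) give $D(c'\|c_i)\le\omega\zeta$. On the other hand, (3) with $\xi=\pm2\omega X$, together with $e^u\le1+u+u^2$ for $|u|\le1$, gives
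$$D(c'\|c_i)\ge2\omega\zeta-4\omega^2\operatorname{Var}(X\mid Z=i).$$
Now (15) follows from (13).

By the triangle inequality, the left side of (15) is at least $w_iV_i/2$. If $Y^*$ has law $\nu_k$, it is also at least $w_kV_k/2$.

**Step 4: $\omega_i\lesssim dw_i$.** By (14) we may assume $S_i\not\subset H$. The convex hull $U$ of $S_i$ then contains an endpoint of $B$. By (6), $\mu(y)\lesssim pL$ on every interval of mass at most $2p$ that contains this endpoint. Also, since $\nu_i(H)\ge1/2$, any variable $Y^*$ independent of $Y_i$ and with density $\lesssim L$ satisfies
$$E|s(Y^*)-s(Y_i)|\gtrsim V_i/L.\tag{16}$$

If $\mu(U)\le2p$, then (16) applies to $Y^*=Y_i'$. So $w_i\gtrsim1/L$, and (14) gives the assertion.

Otherwise, take a subinterval of $U$ of mass $2p$ that contains the endpoint. Draw $Y^*$ from the normalized restriction of $\mu-\mu_i$ to this subinterval. Almost surely $S_i$ has points on both sides of $Y^*$. By Lemma 3(a), the hypothesis of Step 3 therefore holds with $\omega=\omega_i$. Now (14)–(16) give
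$$w_i+1/L\lesssim\omega_i\lesssim d\,(w_i+1/L),$$
which is impossible for small $d$.

**Step 5: no two cells interleave.** Suppose that cells $i,k$ interleave, with $p_i\le p_k$. By Lemma 3(a), the intervals $[\Lambda_i'(0),\Lambda_i'(d)]$ and $[\Lambda_k'(0),\Lambda_k'(d)]$ intersect. Hence $|M_i-M_k|\le\omega_i+\omega_k$ everywhere. By (13), $|y_i-y_k|\lesssim1$, so $V_i\asymp V_k$. Step 3 with $Y^*\sim\nu_k$, followed by Step 4, gives
$$w_i+w_k\lesssim\omega_i+\omega_k\lesssim d\,(w_i+w_k).$$
This is impossible for small $d$. ∎

## V. Discussions

### A. Dynamic programming and explicit channels

Suppose that $\Gamma(p_Z)=\sum_ig(p_i)$ for a single function $g$, as for an entropy penalty. The dynamic program of [2], [10] then finds the best thresholds on an $n$-point grid in $O(KNn^2)$ operations. Under the hypotheses of Theorem 2(a) or Theorem 6, the grid is the only source of loss relative to arbitrary quantizers. By Theorem 5, the same holds at any SNR for unconstrained Gaussian quantization with enough levels.

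Theorem 2(b) applies whenever every coordinate of $v_r$ is monotone.

Theorem 2(a) applies, for example, to standard logistic noise with any prior on a constellation of diameter $d\le1/6$. Here
$$v_y'(x)=\sum_{x'}v_y(x)v_y(x')\Big[\tanh\tfrac{x-y}2-\tanh\tfrac{x'-y}2\Big].$$
Replacing $y$ by $t$ multiplies each term by a constant times $(k(x)k(x'))^3$, where $k(x)=\cosh\frac{x-y}2/\cosh\frac{x-t}2$ and $|(\log k)'|\le1$. After rescaling, this factor is within $\tanh3d$ of $1$.

For independent copies $X,X'$ and antisymmetric $f$, we have $E[E[f(X,X')\mid X]^2]\le\frac12Ef(X,X')^2$. Hence $\|\lambda v_t'-v_y'\|_{v_y}\le\tanh(3d)\|v_y'\|_{v_y}$ for some $\lambda>0$. Passing to the metric at another mixture changes a ratio of norms by at most $e^d$. So $\Theta\le\arcsin(e^d\tanh3d)<35^\circ$.

### B. Limits of the threshold structure

**Proposition 7.**

*(a) Theorem 2(b) is false if $90^\circ$ is replaced by any larger angle.*

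*(b) For every $d>1$ there are a three-point input of diameter $d$ in standard Gaussian noise and a two-level $p_Z$ for which no threshold quantizer is optimal.*

*Proof.* (a) Let $u$ be uniform on three inputs, and let $e,e'$ be zero-sum unit vectors at Euclidean angle $\vartheta\in(90^\circ,180^\circ)$. Take the posteriors $u-\varepsilon e,\ u,\ u+\varepsilon e'$, in this order, with probabilities $\frac14,\frac12,\frac14$. Then $\Theta\to\vartheta$ as $\varepsilon\to0$.

The median split has information $\frac3{32}\varepsilon^2|e+e'|^2+O(\varepsilon^3)$. Separating the middle posterior from the other two gives $\frac3{32}\varepsilon^2|e-e'|^2+O(\varepsilon^3)$, which is larger.

(b) Write $d=a+b$ with $a>0$ and $b>1$, and use the inputs $-a,0,b$. Let $p=P(W>\ell)$. For $\theta\in[0,1]$, let $A_\theta$ be the union of a right tail and a left tail of standard normal masses $\theta p$ and $(1-\theta)p$. Let $D_+(\theta)$ and $D_-(\theta)$ be the binary divergences of $P(b+W\in A_\theta)$ and $P(-a+W\in A_\theta)$ from $p$.

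Give the inputs $b$ and $-a$ the probabilities $\varepsilon/D_+(1)$ and $\varepsilon/D_-(0)$. Let cell 1 consist of the right and left tails of $\mu$ of masses $\theta p$ and $(1-\theta)p$. As $\varepsilon\to0$,
$$\frac{I(X;Z)}{\varepsilon}\to\Psi(\theta)=\frac{D_+(\theta)}{D_+(1)}+\frac{D_-(\theta)}{D_-(0)} .$$
The two threshold quantizers correspond to $\theta=0$ and $\theta=1$.

Now let $\ell\to\infty$. We have $D_+(0),D_-(1)=O(p)$, while $D_+(1)/p$ and $D_-(0)/p$ grow exponentially in $\ell$. So $\Psi(0)$ and $\Psi(1)$ equal $1+o(1/\ell)$.

For fixed $\theta\in(0,1)$, the right tail starts at $\ell+\log(1/\theta)/\ell+o(1/\ell)$. By Mills' ratio, $q_\theta=P(b+W\in A_\theta)$ satisfies
$$\frac{q_\theta}{q_1}=\theta\Big(1+\frac{b\log(1/\theta)}\ell+o(1/\ell)\Big),\qquad \log\frac{q_1}p=b\ell+O(1).$$
Moreover, $D_+(\theta)=q_\theta(\log(q_\theta/p)-1)+O(p+q_\theta^2)$. Together with the same computation on the left, this gives
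$$\Psi(\theta)=1+\frac1\ell\Big[\big(b-\tfrac1b\big)\theta\log\tfrac1\theta+\big(a-\tfrac1a\big)(1-\theta)\log\tfrac1{1-\theta}\Big]+o(1/\ell).$$
The bracket is positive for small $\theta$. Fix such a $\theta$, then take $\ell$ large and finally $\varepsilon$ small. ∎

## VI. Conclusion

Under arbitrary output constraints, threshold quantizers remain exactly optimal for any finite input alphabet when the turning angle is at most $35^\circ$, or when the noise is Gaussian and the constellation is small. For Gaussian noise at any SNR, they are optimal once all output probabilities are small.

Some questions remain open. The best angle in Theorem 2(a) lies between $35^\circ$ and $90^\circ$, and the best $d_0$ lies in $(0,1]$; we have determined neither. We have not computed $p_0$ or $N_0$. Our theorems also do not say in which order the cell probabilities should be placed.

## References

[1] T. Nguyen and T. Nguyen, "Optimal quantizer structure for binary discrete input continuous output channels under an arbitrary quantized-output constraint," arXiv:2001.02999, 2020.

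[2] B. M. Kurkoski and H. Yagi, "Quantization of binary-input discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2014.

[3] D. Burshtein, V. Della Pietra, D. Kanevsky and A. Nádas, "Minimum impurity partitions," *Ann. Statist.*, 1992.

[4] T. Nguyen and T. Nguyen, "Optimal quantizer structure for maximizing mutual information under constraints," *IEEE Trans. Commun.*, 2021.

[5] F. Aurenhammer, F. Hoffmann and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, 1998.

[6] A. Kleiner, B. Moldovanu, P. Strack and M. Whitmeyer, "The extreme points of fusions," arXiv:2409.10779.

[7] D. P. Bourne, T. Gallouët, Q. Mérigot and A. Natale, "Semi-discrete convex order and Laguerre tessellation fitting," arXiv:2606.29913, 2026.

[8] M. Whitmeyer, "Bins," arXiv:2609.27888, 2026.

[9] T. Monsees, D. Wübben and A. Dekorsy, "Optimum quantization of memoryless channels with N-ary input," *Asilomar Conf. Signals, Systems, and Computers*, 2022.

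[10] X. He, K. Cai, W. Song and Z. Mei, "Dynamic programming for sequential deterministic quantization of discrete memoryless channels," arXiv:1901.01659.

[11] T. Koch and A. Lapidoth, "At low SNR, asymmetric quantizers are better," arXiv:1201.2523.

[12] J. A. Zhang and B. M. Kurkoski, "Low-complexity quantization of discrete memoryless channels," *ISITA*, 2016.

[13] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[14] S. Karlin, *Total Positivity*, Stanford University Press, 1968.
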